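# A Sharp Global Solvability Criterion for Cost-Coupled Mixed Stackelberg–Nash Games with Several First Movers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear-quadratic stochastic differential games in which agents move in tiers, interact only through their costs, and track convex combinations of state-averages. The main example is the three-tier game of Si, Huang and Wu, with minor leaders, a major leader and followers. Suppose that the convex weights form an irreducible matrix, the tracking matrices are positive definite, and at least two agents move first. We prove that an open-loop equilibrium exists for all horizons, all individual linear dynamics and all uniformly convex effort costs if and only if the tracking matrices are proportional. The criterion is the same for all such orders of play and population sizes. When it fails, one choice of dynamics leaves all these games without an equilibrium on every sufficiently long horizon. When it holds, the equilibrium is unique, and the consistency system and nonsymmetric Riccati equation of the three-tier game are globally solvable, with controlled diffusions and no smallness condition.

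## 1 Introduction

Fix a horizon $[0,T]$ and a finite set $\mathcal T$ of types, with $N_\alpha\ge1$ agents of type $\alpha$. An agent $a$ of type $\alpha$ controls the $\mathbb R^n$-valued state

$$dx_a=(A_\alpha x_a+B_\alpha u_a)\,dt+(C_\alpha x_a+D_\alpha u_a)\,dW_a,\qquad x_a(0)=\xi_a. \tag{1}$$

The coefficients are constant matrices, and the $W_a$ are independent scalar Brownian motions. Let $x^{(\beta)}$ be the average state of type $\beta$, and write $|x|_M^2=\langle Mx,x\rangle$. The agent minimizes

$$\mathcal J_a=\frac12\mathbb E\Big\{\int_0^T\big(|e_a|^2_{Q_\alpha}+|u_a|^2_{R_\alpha}\big)dt+|x_a(T)|^2_{H_\alpha}\Big\},\qquad e_a=x_a-\sum_{\beta}w_{\alpha\beta}x^{(\beta)}, \tag{2}$$

where $w$ is a stochastic matrix.

An *order of play* is a partition of $\mathcal T$ into tiers $\mathcal T_1,\mathcal T_2,\dots$. The agents of a tier play a Nash game. They know the controls of earlier tiers and anticipate the responses of later ones.

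Si, Huang and Wu [13] introduced the case of a major leader (type $0$, with $N_0=1$), minor leaders (type $l$) and followers (type $f$). Their order of play is $\{l\},\{0\},\{f\}$, and their weights, indexed by $0,l,f$, are

$$w=\begin{pmatrix}0&\lambda_0&1-\lambda_0\\ 1-\lambda&\lambda&0\\ \tilde\lambda_1&\tilde\lambda_2&\tilde\lambda_3\end{pmatrix}.$$

We call this the *three-tier game*. They derive a consistency condition (CC) system for its mean-field limit. Their equilibrium analysis assumes that the associated Riccati equations are solvable.

The *interaction data* $(w,Q_\alpha)$ say whom each agent wants to follow and how it measures distance. We call the remaining matrices and the initial states the *private data*. Which interaction data guarantee an equilibrium, whatever the private data and the horizon?

**Theorem 1.1.** *Let $w$ be irreducible and every $Q_\alpha$ positive definite.*

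*(i) Suppose the $Q_\alpha$ are proportional. Then the game (1)–(2) has a unique equilibrium for every order of play, all population sizes, every $T$, and all private data satisfying the uniform convexity hypothesis (H2) below. For the three-tier game, the CC system (6) and the Riccati equation (11) have unique solutions on $[0,T]$.*

*(ii) Suppose they are not proportional. Then there are $T_*<\infty$ and private data, with $R_\alpha=1$ and $H_\alpha=0$, such that the following holds for every $T\ge T_*$. There is no equilibrium for any order of play and population sizes with at least two agents in the first tier. For the three-tier game, neither (6) nor (11) has a solution.*

The following comments relate this to earlier work.

(*One agent in each tier*) Backward induction then gives a sequence of convex optimization problems; see Freiling, Jank and Lee [5] for two deterministic players. Yong [15] treated controlled diffusions and derived the Riccati equations. Kang and Shi [10] studied three levels with asymmetric information.

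(*Several agents in a tier*) A Nash fixed point now appears, and convexity no longer ensures existence. Like [13], the recent leader-follower results of Chen and Shi [2, 3] assume solvability of Riccati equations. For Nash mean-field games, Huang and Zhou [9] characterize asymptotic solvability through a nonsymmetric Riccati equation. Such conditions involve the dynamics and the horizon. Khan et al. [11] address the computation of equilibria in mixed hierarchies.

(*A single tier*) Here sufficiency rests on a known idea: optimal tracking is nonexpansive in a common metric. See Grammatico, Parise, Colombino and Lygeros [7], and Grammatico [6] for networks. Abou-Kandil and Bertrand [1] used proportional weights to solve two-player Nash games with a common state. To our knowledge, the extension of this contraction to anticipating agents, and the converse (ii), are new.

(*Convex combinations*) The costs in [13] follow Nourian, Caines, Malhamé and Huang [12]. Weights that sum to one place the game exactly at the edge of the contraction regime. This is why any failure of proportionality matters.

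**Remark 1.1.** The model of [13] also allows state-averages in the dynamics. We set those coefficients to zero. Example 6.2 shows that an arbitrarily small such coefficient can invalidate (i), even when $n=1$.

The argument has three steps.

**Step 1.** Eliminating a tier turns the convex weights into operators. We show that their norms still sum to at most one.

**Step 2.** The same estimate controls the CC system on every interval $[s,T]$. This bounds both the Riccati solution and the inverse matrix in its equation.

**Step 3.** For non-proportional weights, we confine the agents to nearly parallel lines. A Dirichlet form of $w$ forces a resonance, and the noise excites it on every long horizon.

Besides the criterion itself, we obtain the following for proportional weights:

- a bound on the responses of later tiers that is independent of the depth of the hierarchy;
- feedback strategies for the three-tier mean-field game, allowing indefinite control weights;
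- convergence of the exact three-tier equilibria to this limit, and a bound on deviation gains by $c/\min\{N_l,N_f\}$ times the limiting squared tracking errors, where $c$ depends only on $w$.

Section 2 gives the formulation. Sections 3 and 4 prove Theorem 1.1(i), and Section 5 treats the mean-field approximation. Section 6 proves Theorem 1.1(ii).

## 2 Preliminaries and formulation

Let $\mathbb F$ be the augmented filtration generated by all $\xi_a$ and $W_a$. Agent $a$ chooses a control in $\mathcal U_a=L^2_{\mathbb F}(0,T;\mathbb R^{m_\alpha})$. Let $L_au$ be the solution of (1) with control $u$ and zero initial state. Define the *effort form* and its self-adjoint operator by

$$\rho_a(u)=\langle\mathcal R_au,u\rangle=\mathbb E\Big\{\int_0^T|u|^2_{R_\alpha}dt+|(L_au)(T)|^2_{H_\alpha}\Big\}.$$

**(H1)** The stochastic matrix $w$ is irreducible, and every $Q_\alpha$ is symmetric positive definite.

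**(H2)** The $\xi_a$ are square integrable, independent of each other and of the Brownian motions, and identically distributed within each type. The matrices $R_\alpha,H_\alpha$ are symmetric. For some $\delta>0$, we have $\rho_a(u)\ge\delta\,\mathbb E\int_0^T|u|^2dt$ for every $a$ and every control $u$ adapted to $W_a$.

In the three-tier game, $w$ is irreducible whenever its five parameters lie in $(0,1)$. The inequality in (H2) holds if $R_\alpha>0$ and $H_\alpha\ge0$, but it also permits indefinite $R_\alpha$. By conditioning on the initial states and the other Brownian motions, it extends to all of $\mathcal U_a$ with the same $\delta$.

**Definition 2.1.** An *equilibrium* consists of one response map for each tier, taking the controls of earlier tiers to controls of that tier. For every choice of the earlier controls, the response must be a Nash equilibrium of the tier when later tiers use their response maps.

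For the three-tier game, this is the open-loop Stackelberg–Nash–Cournot equilibrium of [13, Definition 2.1].

If $Q_\alpha=c_\alpha Q$, dividing each cost by $c_\alpha$ reduces the game to the case $Q_\alpha=Q$. We then give $\mathcal H=L^2_{\mathbb F}(0,T;\mathbb R^n)$ the norm $\|x\|^2=\mathbb E\int_0^T|x|_Q^2dt$, and take adjoints accordingly. By (H2), there is $\eta>0$, independent of the population sizes, such that

$$\rho_a(u)\ge2\eta\|L_au\|^2. \tag{3}$$

Put $q=1/(1+\eta)$. We write $\equiv$ for equality up to a fixed additive term determined by the data.

## 3 Open-loop strategies

Throughout this section, (H1)–(H2) hold and $Q_\alpha=Q$.

### 3.1 The response of one agent

The operator $\Gamma$ below describes how an agent's target reacts to its own state. It need not be self-adjoint.

**Lemma 3.1.** *Let $\Gamma$ be an operator on $\mathcal H$ with $\|\Gamma\|\le1$, and let $y\in\mathcal H$. The cost (2), with $e_a=(I-\Gamma)x_a-y$, has a unique minimizer. Its state satisfies $x_a\equiv\Theta y$, where*

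$$\|\Theta\|\le\frac1{1+\eta-\|\Gamma\|}.$$

*Proof.* Put $M=I-\Gamma$. The cost is a uniformly convex quadratic functional, with Euler equation

$$\mathcal R_au+L_a^*M^*(ML_au-y)\equiv0 .$$

Let $u$ be the part of the solution that is linear in $y$, and let $x=L_au=\Theta y$. Pairing its equation with $u$ gives

$$\|Mx\|^2+\rho_a(u)=\langle Mx,y\rangle .$$

If $Mx=0$, then $u=0$ and $x=0$. Otherwise, (3) and $\|M\|\le2$ give $\rho_a(u)\ge\eta\|x\|\,\|Mx\|$. Hence

$$\|y\|\ge\|Mx\|+\eta\|x\|\ge(1-\|\Gamma\|+\eta)\|x\|.\qquad\square$$

### 3.2 The response of a tier

The next argument parallels the classical fact that Gaussian elimination preserves diagonal dominance.

**Theorem 3.1.** *The game has a unique equilibrium. For each $k$, every agent $c$ moving after tier $k$ responds according to*

$$x_c\equiv\sum_bG_{cb}x_b,\qquad\sum_b\|G_{cb}\|\le1, \tag{4}$$

*where $b$ ranges over the agents of tiers $1,\dots,k$.*

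*Proof.* We use backward induction. Suppose that the response maps after tier $k$ are uniquely determined and satisfy (4). This is vacuous for the last tier.

Let $a$ belong to tier $k$. Its target is a convex combination of individual states. Substituting (4) gives

$$e_a\equiv x_a-\sum_b\Gamma_{ab}x_b,\qquad\sum_b\|\Gamma_{ab}\|\le1 .$$

By Lemma 3.1, its best response is unique and satisfies

$$x_a\equiv\sum_{b\ne a}K_{ab}x_b,\qquad\|K_{ab}\|\le\frac{\|\Gamma_{ab}\|}{1+\eta-\|\Gamma_{aa}\|}. \tag{5}$$

Consequently,

$$\sum_{b\ne a}\|K_{ab}\|\le\frac{1-\|\Gamma_{aa}\|}{1+\eta-\|\Gamma_{aa}\|}\le q .$$

With the earlier states fixed, (5) defines a $q$-contraction on the states of tier $k$, in the norm $\max_a\|x_a\|$. Its fixed point determines the unique Nash equilibrium of that tier.

The fixed point has the form $x_a\equiv\sum_bG'_{ab}x_b$, with $b$ in earlier tiers. The coefficients satisfy

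$$G'_{ab}=K_{ab}+\sum_{a'\ne a\text{ in tier }k}K_{aa'}G'_{a'b}.$$

Thus $g=\max_a\sum_b\|G'_{ab}\|$ obeys $g\le q\max\{1,g\}$, and so $g\le q$. Substituting these responses into (4) proves (4) for $k-1$. $\square$

**Remark 3.1.** The proof uses only that each state is a bounded affine function of a Hilbert-space control, with a coercive effort form. It therefore also covers bounded random coefficients, and controls adapted to fixed subfiltrations that need not be nested.

**Remark 3.2.** If $N_l=1$, the three-tier game has a unique equilibrium even for non-proportional weights. The followers' stage above involves only $Q_f$, and the other two stages are uniformly convex optimization problems. So the requirement of two first movers in Theorem 1.1(ii) cannot be dropped.

## 4 The consistency condition system

We now consider the three-tier game with one representative of each type. Let $\mathbb F^0$ be generated by $(\xi_0,W_0)$, and $\mathbb F^\alpha$ by $(\xi_0,W_0,\xi_\alpha,W_\alpha)$. Write $\hat x(t)=\mathbb E[x(t)\mid\mathcal F_t^0]$.

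Introduce a fourth index $*$, with the matrices, Brownian motion and filtration of type $f$, and with $\xi_*=0$. The CC system asks for square-integrable $\mathbb F^\alpha$-adapted processes, for $\alpha\in\{0,l,f,*\}$, such that

$$\begin{cases}
dx_\alpha=(A_\alpha x_\alpha+B_\alpha u_\alpha)dt+(C_\alpha x_\alpha+D_\alpha u_\alpha)dW_\alpha,&x_\alpha(0)=\xi_\alpha,\\
dy_\alpha=-(A_\alpha^\top y_\alpha+C_\alpha^\top z_\alpha+\phi_\alpha)dt+z_\alpha dW_\alpha+z'_\alpha dW_0,&y_\alpha(T)=H_\alpha x_\alpha(T),\\
R_\alpha u_\alpha+B_\alpha^\top y_\alpha+D_\alpha^\top z_\alpha=0.
\end{cases} \tag{6}$$

Here $z_0'=0$. With $e_\alpha=x_\alpha-\sum_\beta w_{\alpha\beta}\hat x_\beta$ for $\alpha\in\{0,l,f\}$, the drivers are

$$\begin{aligned}
\phi_l&=Q_le_l,&\phi_0&=Q_0e_0+w_{f0}Q_f\hat x_*,\\
\phi_f&=Q_fe_f,&\phi_*&=Q_f(x_*-w_{ff}\hat x_*)+w_{0f}Q_0e_0 .
\end{aligned}$$

This is the system of [13, Section 3], with $x_*=K$ and $y_*=-p$, except that the system displayed there has unconditional expectations. We keep the conditional expectations prescribed in [13, Section 2.1], and hence the terms $z'_\alpha dW_0$. Theorem 5.1 confirms that, for proportional weights, (6) describes the limit of the exact equilibria.

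By Itô's formula, the last line of (6) is equivalent to

$$\mathbb E\Big\{\int_0^T\big(\langle R_\alpha u_\alpha,v\rangle+\langle\phi_\alpha,L_\alpha v\rangle\big)dt+\langle H_\alpha x_\alpha(T),(L_\alpha v)(T)\rangle\Big\}=0 \tag{7}$$

for all $\mathbb F^\alpha$-adapted controls $v$. The same computation gives (7) for controls that also depend on other agents' initial states and noises.

### 4.1 Well-posedness

Bold lower-case letters denote vectors stacked in the order $0,l,f,*$. We also need a *perturbed system* on $[s,T]$. It has a deterministic initial value $\xi\in\mathbb R^{4n}$, drivers $\phi_\alpha+g_\alpha$, and right-hand sides $r_\alpha$ in the last line of (6). The functions $g,r$ are bounded and deterministic.

**Lemma 4.1.** *Under (H1)–(H2) with proportional $Q_\alpha$, both (6) and the perturbed system have unique solutions. The latter satisfies*

$$\|\mathbf u\|_{L^2}+|\mathbb E\,\mathbf y(s)|\le M\big(|\xi|+\|g\|_{L^1}+\|r\|_{L^2}\big), \tag{8}$$

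*with a constant $M$ independent of $s$.*

*Proof.* We may assume $Q_\alpha=Q$. Indeed, the normalization of Section 2 divides the adjoint variables of types $0,l,f$ by $c_\alpha$. It multiplies $(x_*,u_*)$ by $c_f/c_0$ and divides their adjoint variables by $c_0$.

By (7), the system is equivalent to $\mathcal R_\alpha u_\alpha+L_\alpha^*Q^{-1}\phi_\alpha\equiv0$ for all four indices. For $\alpha\ne0$, we have $\phi_\alpha=Q(x_\alpha-\tau_\alpha)$, where $\tau_\alpha$ belongs to the space $\mathcal H^0$ of $\mathbb F^0$-adapted processes. Therefore

$$x_\alpha\equiv\Theta_\alpha\tau_\alpha,\qquad\Theta_\alpha=L_\alpha(\mathcal R_\alpha+L_\alpha^*L_\alpha)^{-1}L_\alpha^* .$$

The operator $\Theta_\alpha$ is self-adjoint, with norm at most $q$ by Lemma 3.1. The same holds for its compression $\hat\Theta_\alpha$ to $\mathcal H^0$.

Irreducibility gives $w_{ff}<1$. Define the self-adjoint operator

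$$S=(I-w_{ff}\hat\Theta_f)^{-1}\hat\Theta_f,\qquad\|S\|\le(1-w_{ff})^{-1}.$$

The equations for $f$ and $*$ give

$$\hat x_f\equiv S(w_{f0}x_0+w_{fl}\hat x_l),\qquad\hat x_*\equiv-w_{0f}Se_0 .$$

Set $\Gamma=w_{0f}w_{f0}S$ and $\Gamma'=w_{0l}I+w_{0f}w_{fl}S$. Then $\|\Gamma\|+\|\Gamma'\|\le1$, and

$$e_0\equiv(I-\Gamma)x_0-\Gamma'\hat x_l,\qquad Q^{-1}\phi_0\equiv(I-\Gamma)e_0 . \tag{9}$$

Since $\Gamma$ is self-adjoint, the equation for $u_0$ is the Euler equation of Lemma 3.1, applied in $\mathcal H^0$. Hence $x_0\equiv G\hat x_l$ with $\|G\|\le1$. The remaining equation is

$$\hat x_l\equiv\hat\Theta_l(w_{l0}G+w_{ll}I)\hat x_l .$$

Its right side is a $q$-contraction. Back substitution determines the controls, and the linear backward equations determine the adjoint variables. This proves existence and uniqueness.

For the perturbed system, every term suppressed by $\equiv$ is bounded by a constant times $|\xi|+\|g\|_{L^1}+\|r\|_{L^2}$. For $g$, this uses $\mathbb E\sup_t|L_\alpha v|^2\le M\|v\|_{L^2}^2$. The constants are uniform in $s$, because extending controls by zero transfers (H2) to $[s,T]$. This bounds $\mathbf u$. The standard estimate for linear backward equations then bounds $\mathbb E\,\mathbf y(s)$. $\square$

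### 4.2 Decoupling

We use a theorem of Sun, Li and Yong [14]. If $u\mapsto\rho_\alpha(u)+\mathbb E\int_0^T|L_\alpha u|_{Q_\alpha}^2dt$ is uniformly convex, then the equation

$$\dot P+PA+A^\top P+C^\top PC+Q-(PB+C^\top PD)(R+D^\top PD)^{-1}(B^\top P+D^\top PC)=0,\quad P(T)=H, \tag{10}$$

with the matrices of type $\alpha$, has a symmetric solution $P_\alpha$ on $[0,T]$ for which $R_\alpha+D_\alpha^\top P_\alpha D_\alpha$ is uniformly positive definite. This applies to every type under (H1)–(H2). Put

$$\Lambda_\alpha=-(R_\alpha+D_\alpha^\top P_\alpha D_\alpha)^{-1}(B_\alpha^\top P_\alpha+D_\alpha^\top P_\alpha C_\alpha).$$

Let $\mathbf A=\operatorname{diag}(A_0,A_l,A_f,A_f)$, and define $\mathbf B,\mathbf C,\mathbf D,\mathbf R,\mathbf H$ likewise. Let $\mathbf Q$ be the constant matrix for which $\hat{\boldsymbol\phi}=\mathbf Q\hat{\mathbf x}$. For a $4n\times4n$ matrix $\Pi$ with upper-left block $\Pi_{00}$, set

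$$\Pi^\sharp=\operatorname{diag}(\Pi_{00},P_l,P_f,P_f),\qquad\Sigma=\mathbf R+\mathbf D^\top\Pi^\sharp\mathbf D .$$

The Riccati equation of the CC system is

$$\begin{aligned}
&\dot\Pi+\Pi\mathbf A+\mathbf A^\top\Pi+\mathbf C^\top\Pi^\sharp\mathbf C+\mathbf Q\\
&\qquad-(\Pi\mathbf B+\mathbf C^\top\Pi^\sharp\mathbf D)\,\Sigma^{-1}(\mathbf B^\top\Pi+\mathbf D^\top\Pi^\sharp\mathbf C)=0,\qquad\Pi(T)=\mathbf H.
\end{aligned} \tag{11}$$

A solution is a $C^1$ function, not necessarily symmetric, with $\Sigma$ invertible at every time. For a bounded deterministic function $\vartheta$, consider the feedback

$$\mathbf u=\operatorname{diag}(0,\Lambda_l,\Lambda_f,\Lambda_f)(\mathbf x-\hat{\mathbf x})-\Sigma^{-1}(\mathbf B^\top\Pi+\mathbf D^\top\Pi^\sharp\mathbf C)\hat{\mathbf x}+\vartheta. \tag{12}$$

**Lemma 4.2.** *Assume (H1)–(H2), and let $\Pi$ solve (11) on $[s,T]$. Then (12), together with*

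$$\mathbf y=\operatorname{diag}(0,P_l,P_f,P_f)(\mathbf x-\hat{\mathbf x})+\Pi\hat{\mathbf x},$$

*solves the perturbed system with $r=\Sigma\vartheta$ and $g=-(\Pi\mathbf B+\mathbf C^\top\Pi^\sharp\mathbf D)\vartheta$. For $s=0$, $\vartheta=0$ and the original initial states, it solves (6).*

*Proof.* For $\alpha\ne0$, we have $d\hat x_\alpha=(A_\alpha\hat x_\alpha+B_\alpha\hat u_\alpha)dt$. Under (12), one therefore solves a linear equation for $\hat{\mathbf x}$, and then one for $\mathbf x$. Itô's formula gives

$$\mathbf z=\Pi^\sharp(\mathbf{Cx}+\mathbf{Du}),\qquad z'_\alpha=\Pi_{\alpha0}(C_0x_0+D_0u_0)\quad(\alpha\ne0).$$

Split the stationarity condition and the drift identity into their conditional means and their fluctuations. The fluctuation parts hold by (10), since $\phi_\alpha-\hat\phi_\alpha=Q_\alpha(x_\alpha-\hat x_\alpha)$. For the conditional means, (11) and (12) give

$$\begin{aligned}
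\mathbf R\hat{\mathbf u}+\mathbf B^\top\hat{\mathbf y}+\mathbf D^\top\hat{\mathbf z}&=\Sigma\vartheta,\\
\dot\Pi\hat{\mathbf x}+\Pi(\mathbf A\hat{\mathbf x}+\mathbf B\hat{\mathbf u})+\mathbf A^\top\hat{\mathbf y}+\mathbf C^\top\hat{\mathbf z}+\mathbf Q\hat{\mathbf x}&=-g.\qquad\square
\end{aligned}$$

**Theorem 4.1.** *Under (H1)–(H2) with proportional $Q_\alpha$, equation (11) has a unique solution on $[0,T]$. The solution of (6) is given by (12) with $\vartheta=0$.*

*Proof.* The diagonal blocks of $\Sigma(T)$ are $R_\alpha+D_\alpha^\top H_\alpha D_\alpha>0$. So (11) has a unique maximal backward solution. Let $s<T$ lie in its interval of existence.

First take $\vartheta=0$ in Lemma 4.2. Then $\mathbf y(s)=\Pi(s)\xi$, and (8) gives $|\Pi(s)|\le M$.

To bound $\Sigma^{-1}$, we use a short control pulse, as is done for the symmetric equation in [14]. Take $\xi=0$ and $\vartheta=\theta\mathbf 1_{[s,s+h]}$, where $\theta$ is a fixed vector. On $[s,s+h]$ we have $\mathbb E|\mathbf x(t)|^2=O(h)$. Hence, as $h\downarrow0$,

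$$\|\mathbf u\|_{L^2}\ge\sqrt h\,|\theta|-O(h),\qquad\|r\|_{L^2}=\sqrt h\,|\Sigma(s)\theta|+o(\sqrt h),\qquad\|g\|_{L^1}=O(h).$$

Now (8) yields $|\theta|\le M|\Sigma(s)\theta|$.

Thus $\Pi$ and $\Sigma^{-1}$ are bounded independently of $s$. The solution stays in a compact subset of the domain of the differential equation, so it extends to $[0,T]$. The last assertion follows from Lemmas 4.1 and 4.2. $\square$

Theorem 3.1, Lemma 4.1 and Theorem 4.1 prove Theorem 1.1(i).

## 5 $\varepsilon$-equilibrium analysis

Consider the three-tier game under (H1)–(H2), with $Q_\alpha=Q$ and $N=\min\{N_l,N_f\}\ge2$. Give each agent the copy $(\bar x_a,\bar u_a,\bar e_a,\bar\phi_a)$ of the CC solution of its type, driven by $(\xi_0,W_0,\xi_a,W_a)$. For a minor leader $i$ and a follower $j$, put

$$\varepsilon=\frac{\|\bar e_0\|^2+\|\bar e_i\|^2+\|\bar e_j\|^2}{N}.$$

Let $\mathcal J_a^\flat(u)$ be the cost of agent $a$ when it uses $u$, the other agents of its own and earlier tiers use $\bar u$, and later tiers use their *exact* responses.

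**Theorem 5.1.** *There is a constant $c$, depending only on $w$, such that every agent satisfies*

$$\mathcal J_a^\flat(\bar u_a)\le\inf_{u\in\mathcal U_a}\mathcal J_a^\flat(u)+c\,\varepsilon. \tag{13}$$

*The states $x_a^{\rm eq}$ of the exact equilibrium satisfy $\max_a\|x_a^{\rm eq}-\bar x_a\|\le c\sqrt\varepsilon/(1-q)$.*

The order $1/N$ is known for Nash mean-field games [8], while [4, 13] state $O(N^{-1/2})$ bounds for Stackelberg models. In (13), the horizon, the dimension and the dynamics enter only through the tracking errors.

We first give a lemma. Throughout the proof, the constants in $O(\cdot)$ depend only on $w$.

Given $\mathcal F_t^0$, the states $\bar x_a(t)$ of a minor type are independent, with mean $\hat x_\alpha(t)$. Since $x_\alpha-\hat x_\alpha=e_\alpha-\hat e_\alpha$, we obtain

$$\|\bar x^{(\alpha)}-\hat x_\alpha\|^2\le\varepsilon,\qquad\alpha\in\{l,f\}. \tag{14}$$

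Let $e_a^\flat$ be the actual tracking error in $\mathcal J_a^\flat(\bar u_a)$. With $\Gamma_{aa}$ from the proof of Theorem 3.1, set

$$\chi_a=(I-\Gamma_{aa}^*)e_a^\flat-Q^{-1}\bar\phi_a .$$

**Lemma 5.1.** *Suppose $\|\chi_a\|=O(\sqrt\varepsilon)$ and $1-\|\Gamma_{aa}\|\ge m$, where $m>0$ depends only on $w$. Then (13) holds for $a$, and the state minimizing $\mathcal J_a^\flat$ is $\bar x_a+O(\sqrt\varepsilon)$. For a minor agent, both hypotheses follow from $e_a^\flat=\bar e_a+O(\sqrt\varepsilon)$.*

*Proof.* By (7),

$$\mathcal J_a^\flat(\bar u_a+v)-\mathcal J_a^\flat(\bar u_a)=\langle\chi_a,L_av\rangle+\tfrac12\|(I-\Gamma_{aa})L_av\|^2+\tfrac12\rho_a(v).$$

This is at least $-\|\chi_a\|^2/(2m^2)$. At the minimizer, the Euler equation gives $\|L_av\|\le\|\chi_a\|/m^2$.

A minor type enters all targets only through its average. So $\Gamma_{ab}$ is the same for all $b$ of the type of $a$, and $\|\Gamma_{aa}\|\le1/N\le1/2$. Finally, $Q^{-1}\bar\phi_a=\bar e_a$ and $\|\bar e_a\|\le\sqrt{N\varepsilon}$, which give the bound on $\chi_a$. $\square$

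### 5.1 A follower's perturbation

**Part A of the proof of Theorem 5.1.** By (14), $e_j^\flat=\bar e_j+O(\sqrt\varepsilon)$. Lemma 5.1 gives (13) for followers.

By (5), the followers' best-response map has Lipschitz constant at most

$$\frac{w_{ff}-w_{ff}/N_f}{1-w_{ff}/N_f}\le w_{ff}<1 .$$

It moves $(\bar x_j)_j$ by $O(\sqrt\varepsilon)$. Hence the exact response to the leaders' controls $\bar u$ has states $\bar x_j+O(\sqrt\varepsilon)$.

### 5.2 The major leader's perturbation

**Part B of the proof.** Part A and (14) give $e_0^\flat=\bar e_0+O(\sqrt\varepsilon)$.

Put $\theta=1-w_{ff}/N_f$ and $Z_j=L_j\mathcal R_j^{-1}L_j^*\ge0$. If $\tau$ is the followers' common target, their Euler equations read $\mathcal R_ju_j+\theta L_j^*(x_j-\tau)\equiv0$. Therefore

$$x^{(f)}\equiv\Theta_N\tau,\qquad\Theta_N=\frac1{N_f}\sum_j\theta Z_j(I+\theta Z_j)^{-1}.$$

It follows that $\Gamma_{00}=w_{0f}w_{f0}S_N$, where $S_N=(I-w_{ff}\Theta_N)^{-1}\Theta_N$ is self-adjoint. Moreover,

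$$\|\Gamma_{00}\|\le\frac{w_{0f}w_{f0}}{1-w_{ff}}<1,$$

since otherwise $\{0,f\}$ would be a closed class of $w$.

Replacing $\theta$ by $1$ changes $\Theta_N$ by at most $1/N$ in norm. For $y\in\mathcal H^0$, the process $Z_j(I+Z_j)^{-1}y$ is the optimal state for tracking $y$ from zero. By the duality in (7), it is agent $j$'s copy of $\Theta_fy$. Conditional independence therefore gives

$$\|\Theta_Ny-\hat\Theta_fy\|\le2N^{-1/2}\|y\|.$$

On $\mathcal H^0$ we have the resolvent identity

$$S_N-S=(I-w_{ff}\Theta_N)^{-1}(\Theta_N-\hat\Theta_f)(I-w_{ff}\hat\Theta_f)^{-1}.$$

Hence $(S_N-S)\bar e_0=O(\sqrt\varepsilon)$. Since $\xi_*=0$, the second relation in (9) is an equality, and so $\chi_0=O(\sqrt\varepsilon)$.

Lemma 5.1 now gives (13) for the major leader. It also shows that its exact response to the minor leaders' controls $\bar u$ has state $\bar x_0+O(\sqrt\varepsilon)$.

### 5.3 A minor leader's perturbation

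**Part C of the proof.** Part B and (14) give $e_i^\flat=\bar e_i+O(\sqrt\varepsilon)$. Lemma 5.1 gives (13) for minor leaders.

Their best-response map is a $q$-contraction and moves $(\bar x_i)_i$ by $O(\sqrt\varepsilon)$. Thus $x_i^{\rm eq}=\bar x_i+O(\sqrt\varepsilon/(1-q))$. Combining (4) with Parts A and B gives the same bound for the other agents. $\square$

## 6 The case of non-proportional weights

We now prove Theorem 1.1(ii). Assume (H1), and suppose the $Q_\alpha$ are not all proportional.

Then $n\ge2$, and there is a vector $v$ for which the $Q_\alpha v$ are not all parallel. Otherwise every nonzero vector would be an eigenvector of each $Q_\alpha^{-1}Q_\beta$. For a small parameter $\sigma>0$, set

$$c_\alpha=|v|^2_{Q_\alpha},\qquad\ell_\alpha=Q_\alpha v/c_\alpha,\qquad b_\alpha=v-\sigma\ell_\alpha .$$

Choose unit vectors $h_\alpha\perp b_\alpha$ and independent symmetric random signs $\zeta_a$. The private data are

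$$A_\alpha=0,\quad B_\alpha=b_\alpha,\quad C_\alpha=b_\alpha h_\alpha^\top,\quad D_\alpha=0,\quad R_\alpha=1,\quad H_\alpha=0,\quad\xi_a=\zeta_ah_\alpha. \tag{15}$$

They satisfy (H2) for every $T$. The component $\langle h_\alpha,x_a\rangle$ stays equal to $\zeta_a$, so

$$x_a=\xi_a+b_\alpha s_a,\qquad s_a=\zeta_aW_a+Vu_a,\qquad(Vu)(t)=\int_0^tu(\tau)\,d\tau .$$

### 6.1 A singular matrix

Fix an order of play. Let $\mathcal N$ be the compact set of $\nu\in[0,1]^{\mathcal T}$ such that $\nu_\alpha\le1/2$ if $\mathcal T_1=\{\alpha\}$. It contains $(1/N_\alpha)_\alpha$ whenever at least two agents move first. For $s\in\mathbb R^{\mathcal T}$, put

$$E_\alpha(s)=s_\alpha b_\alpha-\sum_\beta w_{\alpha\beta}s_\beta b_\beta .$$

For $\kappa\ge0$ and $\nu\in\mathcal N$, we define a matrix $F=F(\kappa)$ row by row, starting from the last tier. Let $\alpha\in\mathcal T_k$. Let $r^\alpha$ be the vector that equals $1$ at $\alpha$, vanishes at the other types of tiers $1,\dots,k$, and satisfies $(Fr^\alpha)_\beta=0$ for all later types $\beta$. Set

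$$d_\alpha=(1-\nu_\alpha)b_\alpha+\nu_\alpha E_\alpha(r^\alpha),\qquad(Fs)_\alpha=\kappa s_\alpha+\langle d_\alpha,Q_\alpha E_\alpha(s)\rangle .$$

This construction requires the principal submatrix $F_{>k}$, indexed by the later types, to be invertible.

**Lemma 6.1.** *For every sufficiently small $\sigma>0$, there is $\kappa_0>0$ such that the following hold for all orders of play and all $\nu\in\mathcal N$.*

*(a) The matrices $F_{>k}$, $k\ge1$, are invertible for all $\kappa\ge0$. The vectors $r^\alpha$ and $d_\alpha$ are rational in $\kappa$ and continuous on $[0,\infty]$, and $\langle d_\alpha,Q_\alpha b_\alpha\rangle>0$.*

*(b) There are $\kappa_*\ge\kappa_0$ and a vector $\psi$ with positive entries such that $\psi^\top F(\kappa_*)=0$.*

*Proof.* There are finitely many orders, so we may fix one.

(a) First let $\sigma=0$, so that $E_\alpha(s)=((I-w)s)_\alpha v$. We show by backward induction that $d_\alpha=\gamma_\alpha v$ with $\gamma_\alpha>0$.

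Suppose this holds after tier $k$. For each later type $\beta$,

$$(Fs)_\beta=(\kappa+\gamma_\beta c_\beta)\big(s_\beta-t_\beta(ws)_\beta\big),\qquad t_\beta=\frac{\gamma_\beta c_\beta}{\kappa+\gamma_\beta c_\beta}\in[0,1].$$

A proper principal submatrix of $w$ has spectral radius less than one. Hence $F_{>k}$ is invertible.

For $\alpha\in\mathcal T_k$, start the Markov chain with transition matrix $w$ at $\alpha$. Let $p_\alpha$ be the probability that its first return to $\mathcal T_1\cup\dots\cup\mathcal T_k$ occurs at $\alpha$. The Neumann series for $r^\alpha$ gives $0\le(wr^\alpha)_\alpha\le p_\alpha$. Therefore

$$\gamma_\alpha=1-\nu_\alpha(wr^\alpha)_\alpha\ge1-\nu_\alpha p_\alpha>0 .$$

Indeed, $p_\alpha<1$ by irreducibility unless that union is $\{\alpha\}$, and in that case $\nu_\alpha\le1/2$.

The matrix $F/(1+\kappa)$ extends to $\kappa=\infty$ with value $I$. Continuity and compactness of $[0,\infty]\times\mathcal N$, applied tier by tier, now give (a) for small $\sigma$.

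(b) At $\kappa=\sigma=0$, we have $F=\operatorname{diag}(\gamma_\alpha c_\alpha)(I-w)$. This matrix has corank one and right null vector $\mathbf 1$. Its left null vector is

$$\psi^0_\alpha=\frac{\mu_\alpha}{\gamma_\alpha c_\alpha}>0,$$

where $\mu$ is the invariant distribution of $w$. Its adjugate is therefore $\Delta\,\mathbf 1(\psi^0)^\top$, with $\Delta\ne0$.

Near this point,

$$E_\alpha(\mathbf 1)=-\sigma\Big(\ell_\alpha-\sum_\beta w_{\alpha\beta}\ell_\beta\Big),\qquad\psi_\alpha^0Q_\alpha d_\alpha=\mu_\alpha\ell_\alpha+O(\kappa+\sigma).$$

Expanding the determinant to first order gives, uniformly on $\mathcal N$,

$$\Delta^{-1}\det F=(\psi^0)^\top F\mathbf 1+O(\kappa^2+\sigma^2)=c\kappa-\mathcal D\sigma+O(\kappa^2+\sigma^2).$$

Here $c=\sum_\alpha\psi^0_\alpha$, and invariance of $\mu$ gives

$$\mathcal D=\sum_\alpha\mu_\alpha\Big\langle\ell_\alpha,\ell_\alpha-\sum_\beta w_{\alpha\beta}\ell_\beta\Big\rangle=\frac12\sum_{\alpha,\beta}\mu_\alpha w_{\alpha\beta}|\ell_\alpha-\ell_\beta|^2 .$$

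Since $w$ is irreducible and the $\ell_\alpha$ are not all equal, $\mathcal D>0$. The numbers $c$ and $|\Delta|$ are bounded above and away from zero on $\mathcal N$.

For small $\sigma$, the determinant thus changes sign between $\mathcal D\sigma/(2c)$ and $2\mathcal D\sigma/c$. Let $\kappa_*$ be a zero in this interval, and take $\kappa_0=\mathcal D\sigma/(2\max_{\mathcal N}c)$. Any row of $\Delta^{-1}\operatorname{adj}F(\kappa_*)$ is a left null vector. It is within $O(\sigma)$ of $\psi^0$, so its entries are positive. $\square$

Fix such a $\sigma$, and put $T_*=\pi/(2\sqrt{\kappa_0})$.

### 6.2 Nonexistence on every long horizon

On $\mathcal U=L^2_{\mathbb F}(0,T;\mathbb R)$, the adjoint of $V$ is

$$(V^*y)(t)=\mathbb E\Big[\int_t^Ty(\tau)\,d\tau\,\Big|\,\mathcal F_t\Big].$$

The operator $\mathcal K=VV^*$ is bounded, self-adjoint and nonnegative. It preserves the closed subspace $\mathcal U'$ of $\mathcal F_0$-measurable processes. For a function $g(\kappa)$ that is continuous on $(0,\infty]$, let $g[\mathcal K]$ be the operator obtained by applying $x\mapsto g(1/x)$ to $\mathcal K$.

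**Lemma 6.2.** *Let $\widetilde W$ be an $\mathbb F$-Brownian motion, let $\kappa_*>0$, and let $T\ge\pi/(2\sqrt{\kappa_*})$. No $y\in\mathcal U$ satisfies $(\mathcal K-\kappa_*^{-1})y-\widetilde W\in\mathcal U'$.*

*Proof.* Put $\omega(\tau)=\pi/(2(T-\tau))$. By the assumption on $T$, there is $\tau_*\in[0,T)$ with $\omega(\tau_*)^2=\kappa_*$. For small $h>0$, define

$$Y(t)=\int_0^t\mathbf 1_{[\tau_*,\tau_*+h]}(\tau)\sin\big(\omega(\tau)(t-\tau)\big)\,d\widetilde W(\tau).$$

Then $Y\perp\mathcal U'$. By the stochastic Fubini theorem, applying $\mathcal K$ to $Y$ multiplies the integrand by $\omega(\tau)^{-2}$. Itô's isometry therefore gives

$$\|(\mathcal K-\kappa_*^{-1})Y\|_{L^2}=O(h^{3/2}),\qquad\langle\widetilde W,Y\rangle=\int_{\tau_*}^{\tau_*+h}\frac{d\tau}{\omega(\tau)}\sim\frac h{\sqrt{\kappa_*}} .$$

A solution $y$ would satisfy $\langle\widetilde W,Y\rangle=\langle y,(\mathcal K-\kappa_*^{-1})Y\rangle=O(h^{3/2})$, a contradiction. $\square$

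**Proof of Theorem 1.1(ii).** Let $T\ge T_*$.

*The finite game.* Take $\nu_\alpha=1/N_\alpha$. Let $\mathbf s$ and $\mathbf W$ be the vectors of type averages of $s_a$ and $\zeta_aW_a$. Up to a fixed $\mathcal F_0$-measurable term,

$$e_a=b_\alpha(s_a-\mathbf s_\alpha)+E_\alpha(\mathbf s).$$

We claim that, in any equilibrium, the response of each agent satisfies

$$s_a+\mathcal K\big\langle d_\alpha[\mathcal K],Q_\alpha e_a\big\rangle=\zeta_aW_a. \tag{16}$$

Put $\Phi(\kappa)=F(\kappa)/\kappa$. Averaging (16) over type $\alpha$ gives row $\alpha$ of

$$\Phi[\mathcal K]\,\mathbf s=\mathbf W+\mathbf g, \tag{17}$$

where the entries of $\mathbf g$ are fixed elements of $\mathcal U'$. Subtracting this average from (16) determines $s_a-\mathbf s_\alpha$ uniquely, because $\langle d_\alpha,Q_\alpha b_\alpha\rangle>0$.

Suppose the claim holds after tier $k$. By Lemma 6.1(a), these equations determine the later responses uniquely. Let an agent $a$ of tier $k$ change its control by $u'$. Then $\mathbf s$ changes by $\nu_\alpha r^\alpha[\mathcal K]Vu'$, so $e_a$ changes by $d_\alpha[\mathcal K]Vu'$. Its Euler equation is therefore

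$$u_a+V^*\big\langle d_\alpha[\mathcal K],Q_\alpha e_a\big\rangle=0 .$$

Applying $V$ gives (16), and the claim follows by backward induction. Thus any equilibrium satisfies all rows of (17).

By Lemma 6.1(b) and rationality,

$$\psi^\top\Phi(\kappa)=(\kappa^{-1}-\kappa_*^{-1})\,\Psi(\kappa),$$

where the row vector $\Psi$ is continuous on $(0,\infty]$. Multiplying (17) by $\psi^\top$ gives

$$(\mathcal K-\kappa_*^{-1})\,\Psi[\mathcal K]\mathbf s-\psi^\top\mathbf W\in\mathcal U'.$$

But $\psi^\top\mathbf W$ is a nonzero multiple of an $\mathbb F$-Brownian motion. This contradicts Lemma 6.2.

*The CC system.* Take $\nu_0=1$ and $\nu_l=\nu_f=0$. Put $k_f=(1-w_{ff})|b_f|^2_{Q_f}$. Then

$$d_l=b_l,\qquad d_f=b_f,\qquad d_0=b_0-\frac{w_{0f}w_{f0}\langle b_0,Q_fb_f\rangle}{\kappa+k_f}\,b_f .$$

Suppose (6) has a solution, and write $x_*=b_fs_*$, with $s_*=Vu_*$ and $b_*=b_f$. Testing (7) with $\mathbb F^0$-adapted controls and applying $V$ gives

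$$\hat s_\alpha+\mathcal K\langle b_\alpha,\hat\phi_\alpha\rangle=\mathbf 1_{\{\alpha=0\}}\,\zeta_0W_0 .$$

The equation for $*$ yields

$$\hat s_*=-w_{0f}\,\mathcal K(I+k_f\mathcal K)^{-1}\langle b_f,Q_0e_0\rangle .$$

Hence $\langle b_0,\phi_0\rangle=\langle d_0[\mathcal K],Q_0e_0\rangle$. The other three equations are therefore (17), with $\mathbf s=(s_0,\hat s_l,\hat s_f)$ and $\mathbf W=(\zeta_0W_0,0,0)$. Since $\psi_0>0$, the same contradiction follows.

Finally, by Lemma 4.2, a solution of (11) on $[0,T]$ would give a solution of (6). So (11) has no solution either. $\square$

### 6.3 Two examples

*Example 6.1 (an explicit failure).* Take only the types $l$ and $0$, moving in that order, with $N_0=1$ and $w_{l0}=w_{0l}=1$. Use (15) with

$$Q_0=\begin{pmatrix}1&2\\2&5\end{pmatrix},\quad Q_l=\begin{pmatrix}5&2\\2&1\end{pmatrix},\quad b_0=\begin{pmatrix}1\\0\end{pmatrix},\quad b_l=\begin{pmatrix}0\\1\end{pmatrix}.$$

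Then $F_{>1}=1+\kappa$, and

$$\det F=(1+\kappa)^2-4+\frac1{N_l}\Big(\frac{20}{1+\kappa}-4\Big).$$

For $N_l\ge6$, this has a zero $\kappa_*\in(0,1)$, and $\kappa_*\to1$ as $N_l\to\infty$. The finite-game argument above works with any nonzero left null vector. So, for every $T>\pi/2$, there is no equilibrium once $N_l$ is large. If the major leader moves first instead, a unique equilibrium always exists, as in Remark 3.2.

*Example 6.2 (coupling in the dynamics).* Take the three-tier game with $n=1$, $\lambda<1$ and $Q_\alpha=1$. Add $Ex^{(l)}$ to the major leader's drift, where $E>0$ is arbitrary. In (6), this adds $E\hat x_l$ to the drift of $x_0$.

Let $B_l=R_0=R_f=1$ and $R_l>0$, and set all other private data to zero. Put $\beta=(1-\lambda)/R_l$. Deterministic solutions of the CC system correspond to solutions of $\dot x_0=Ex_l$ and $\ddot x_l=\beta(x_l-x_0)$ with $x_0(0)=x_l(0)=\dot x_l(T)=0$. Equivalently,

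$$x_l'''=\beta(x_l'-Ex_l),\qquad x_l(0)=x_l''(0)=x_l'(T)=0 .$$

Choose $R_l$ so large that $\beta<27E^2/4$. The characteristic polynomial then has one negative root and two nonreal roots with positive real part. The solution with initial values $(x_l,x_l',x_l'')=(0,1,0)$ is not a pure real exponential, so its derivative oscillates and vanishes at some $T>0$. At that horizon, the CC system has infinitely many solutions, although the weights are proportional.
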